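# The power cost of estimating the slope when testing for changes in the error distribution in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the residual-based Kolmogorov–Smirnov test for a change in the error distribution of a linear model with covariates from a Hilbert space. Its limit distribution is not affected by the estimation of the slope. We ask how much power this estimation costs. Under local alternatives, the powers of the tests based on residuals and on true errors differ asymptotically by a constant times the prediction risk of the slope estimator, even if that risk is of order $1/n$. The constant does not depend on the estimator, and it can have either sign. For normal errors, each fitted parameter costs two observations against a change in variance, three against a change in skewness and four against a change in kurtosis. The same factors appear in a lower bound for arbitrary tests.

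MSC 2020 Classification: Primary 62R10, Secondary 62G10, 62G20

Keywords and Phrases: change-points, deficiency, functional data analysis, random permutations, residual processes

## 1 Introduction

We consider the model $Y=\alpha+\langle X,\beta\rangle+\varepsilon$, where $Y$ is real-valued and $X$ takes values in a Hilbert space. Neumeyer and Selk (2024) test for a change in the distribution of $\varepsilon$ by comparing the empirical distribution functions of early and late residuals. They show that the slowly converging terms caused by the estimator $\hat\beta$ cancel. Their statistic $T_n$ therefore has the same null limit as the statistic $T_n^0$ computed from the true errors. This limit does not distinguish a good slope estimator from a poor one. What, then, does the estimation cost, and which estimator should be preferred?

We show that under local alternatives
$$\mathbb P(T_n>q)-\mathbb P(T_n^0>q)=\kappa\, r_n+o(r_n+n^{-1}),$$
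where $r_n$ is the prediction risk of $\hat\beta$ and the constant $\kappa$ depends on neither the estimator nor the covariates. Typically $r_n$ is much smaller than $n^{-1/2}$, see Cai and Yuan (2012). We do not expand the two probabilities separately, but compare them directly as probabilities on the set of permutations.

First-order results for residual-based change point tests go back to Bai (1994) and Koul (1996). Goodness-of-fit tests in the functional model are treated by Neumeyer and Selk (2025). Cui et al. (2025) show that rank-based change point tests are exactly distribution-free when the fitted model ignores the order of the data. Sen et al. (2013) study rank tests under measurement errors that do not vanish. Second-order comparisons of tests were introduced by Hodges and Lehmann (1970) under the name deficiency. Bickel and van Zwet (1978) carried them out for two-sample linear rank tests by Edgeworth expansions. In estimation problems, Golubev and Härdle (2000) and Dalalyan et al. (2006) found that the nonparametric risk for a nuisance function governs the second-order term. We are not aware of a second-order power result for residual-based Kolmogorov–Smirnov tests, even with finite-dimensional covariates.

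Section 2 contains the assumptions and the main result, and Section 3 gives examples. In Section 4 we express the cost in observations, discuss its sign and give a lower bound for all tests. Section 5 has concluding remarks, and the appendix contains the proofs.

## 2 Model, test statistic and main result under local alternatives

Let $\mathcal H$ be a separable Hilbert space. We observe $(X_i,Y_i)$ with
$$Y_i=\alpha+\langle X_i,\beta\rangle+\varepsilon_i,\qquad i=1,\dots,n.$$
Here the $X_i$ are iid copies of $X$ with $E\|X\|^2<\infty$. The errors are centered and independent of each other and of the covariates. With residuals $\hat\varepsilon_i=Y_i-\hat\alpha-\langle X_i,\hat\beta\rangle$ the test statistic is
$$T_n=\sup_{t\in[0,1]}\sup_{z\in\mathbb R}\frac1{\sqrt n}\Big|\sum_{i\le nt}I\{\hat\varepsilon_i\le z\}-\frac{\lfloor nt\rfloor}{n}\sum_{i\le n}I\{\hat\varepsilon_i\le z\}\Big|.$$
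It depends only on the ranks of the residuals. Ties, if any, are broken by iid uniform marks attached to the observations. Let $T_n^0$ be the same statistic based on the errors. Put $\|b\|_X^2=\operatorname{Var}\langle X,b\rangle$ for $b\in\mathcal H$, and define the prediction error and the prediction risk by
$$\rho_n=\|\hat\beta-\beta\|_X,\qquad r_n=E[\rho_n^2].$$

Fix $\vartheta\in(0,1)$ and let $m=\lfloor n\vartheta\rfloor$. We assume the following for some constants $c,C>0$.

**(a.1)** $\hat\beta$ is invariant under permutations of the pairs $(X_i,Y_i)$.

**(a.2)** $E\exp(\langle X-EX,b\rangle^2/C)\le2$ whenever $\|b\|_X\le1$.

**(a.3)** $r_n<\infty$, and there are deterministic sets $\mathcal N_n\subset\mathcal H$ with $\log|\mathcal N_n|\le n^{1/2-c}$ such that the event
$$\Omega_n=\Big\{\rho_n\le n^{-c},\ \min_{b\in\mathcal N_n}\|\hat\beta-\beta-b\|\le n^{-1/2-c}\Big\}$$
satisfies $E[(1+\rho_n^2)I_{\Omega_n^c}]=o(r_n+n^{-1})$.

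**(a.4)** The first $m$ errors have a positive density $f_{1n}$. The others have a density $f_{2n}$ proportional to $f_{1n}\exp(g_n/\sqrt n)$. There are a positive, continuously differentiable density $f$ with cdf $F$ and a function $g$ with $\int g\,dF=0$ such that:

- $f$, $f_{1n}$, $f_{2n}$ are bounded by $Ce^{-|z|/C}$, and $\|f_{jn}-f\|_\infty\le Cn^{-1/2}$ for $j=1,2$;
- $g_n$ and $g$ are twice continuously differentiable, and $(g_n,g_n',g_n'')\to(g,g',g'')$ pointwise;
- $|g_n|$, $|g_n'|$, $|g_n''|$ and $|f'/f|$ are bounded by $C(1+|z|)^C$.

**Remark 2.1.** No expansion of $\hat\beta$ is assumed, and no consistency in the norm of $\mathcal H$. Any class whose log covering numbers are $O(\epsilon^{-1/k})$ for some $k>1$ has nets of the size and precision in (a.3). This includes the bracketing classes of Neumeyer and Selk (2024). Our tail and smoothness conditions are stronger than those needed for their first-order result.

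Let $G$ be the centered Gaussian process on $[0,1]^2$ with covariance $(s\wedge t-st)(x\wedge y-xy)$, and fix $q>0$. For $h\in L^2(F)$ with $\int h\,dF=0$, the limiting power in direction $h$ is
$$\pi(h)=\mathbb P\Big(\sup_{t,z}\Big|G(t,F(z))-(t\wedge\vartheta-t\vartheta)\int_{-\infty}^zh\,dF\Big|>q\Big).$$
Further define
$$\dot\pi(g;h)=\frac{d}{d\theta}\pi(g+\theta h)\Big|_{\theta=0},\qquad \mathcal Lg=\frac{(fg')'}{f}.$$
The derivative exists and is linear in $h$, see (A.4).

**Theorem 2.2.** *Under assumptions (a.1)–(a.4), for any critical values $q_n\to q$,*
$$\mathbb P(T_n>q_n)-\mathbb P(T_n^0>q_n)=\kappa\,r_n+o(r_n+n^{-1}),\qquad \kappa=\tfrac12\,\dot\pi(g;\mathcal Lg).$$

The proof is in the appendix. If the errors are iid and continuous, (a.1) makes the residuals exchangeable. Then $T_n$ and $T_n^0$ have the same distribution for every $n$, as in Theorem 1 of Cui et al. (2025). Theorem 2.2 thus compares two tests of exactly the same size.

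**Remark 2.3.** The supremum may be replaced by any seminorm $\Psi\le\|\cdot\|_\infty$ of the rank process (A.1). This covers the square roots of the Cramér–von Mises statistics of Neumeyer and Selk (2024). Theorem 2.2 then holds with $\Psi$ in the definition of $\pi$, provided both tests use the critical value $q_n+U/\log n$ with an independent $U$ uniform on $[0,1]$.

## 3 Discussion of assumptions and examples

Assumption (a.4) holds for a change from $N(0,\sigma^2)$ to $N(0,\sigma^2(1+\delta/\sqrt n))$, with $g(z)=\delta(z^2/\sigma^2-1)/2$. For normal $f$, every polynomial $g$ orthogonal to $1$ and $z$ in $L^2(F)$ can occur. One obtains $g_n$ by cutting $g$ off smoothly beyond $\pm\log n$ and adding a vanishing linear term that keeps the errors centered. We give two examples for (a.1) and (a.3).

**Example 3.1.** Let $\mathcal H=L^2([0,1])$, and let $\beta$ belong to the Sobolev space with norm $\|b\|_W^2=\|b\|^2+\|b^{(l)}\|^2$ for some $l\ge2$. Consider
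$$(\hat\alpha,\hat\beta)=\arg\min_{a,b}\Big\{\frac1n\sum_{i=1}^n(Y_i-a-\langle X_i,b\rangle)^2+\lambda_n\|b\|_W^2\Big\}.$$
This is the estimator of Yuan and Cai (2010) with the full Sobolev norm as penalty. Let $\lambda_n$ be any permutation invariant function of the data with values in $[n^{-1+\delta},n^{-\delta}]$, where $\delta\in(0,\frac12)$. It may for instance be chosen in this range by generalized cross-validation. Then (a.1) holds, and (a.3) follows from (a.2) and (a.4), see Section A.4.

**Example 3.2.** Let $\mathcal H=\mathbb R^p$ with $p$ fixed, let $X$ be nondegenerate normal, and use least squares with intercept. Assume (a.4) and let $\sigma^2$ be the variance of $F$. Every moment of $\sqrt n\|\hat\beta-\beta\|$ is bounded for large $n$, so (a.3) holds with a net of the unit ball. By the formula for the mean of an inverse Wishart matrix, $r_n$ lies between the two error variances multiplied by $p/(n-p-2)$. Hence $nr_n\to p\sigma^2$.

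## 4 Deficiency: size, sign and a lower bound

### 4.1 The cost in observations

**Lemma 4.1.** *If $g\neq0$, then $\dot\pi(g;g)>0$.*

Discarding $d=o(n)$ observations, proportionally from both segments, replaces $g$ by $(1-d/n)^{1/2}g$. This lowers the limiting power by about $\dot\pi(g;g)\,d/(2n)$. We therefore measure the loss by the deficiency
$$d_n=\frac{2n}{\dot\pi(g;g)}\big(\mathbb P(T_n^0>q_n)-\mathbb P(T_n>q_n)\big).$$

Let $\mathrm{He}_k$ be the Hermite polynomial of degree $k$. For normal errors, the directions $k=2,3,4$ describe changes in variance, skewness and kurtosis.

**Corollary 4.2.** *Assume (a.1)–(a.4) with $F=N(0,\sigma^2)$, and let $g$ be a nonzero multiple of $\mathrm{He}_k(\cdot/\sigma)$, $k\ge2$. Then*
$$d_n=k\,\frac{nr_n}{\sigma^2}+o(nr_n+1).$$
*In Example 3.2, $d_n\to kp$.*

This follows from Theorem 2.2, because here $\mathcal Lg=-kg/\sigma^2$. The leading term depends on neither the level nor the time or size of the change. The quantity $nr_n/\sigma^2$ plays the role of the number of fitted parameters.

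For other error distributions the cost can be negative.

**Proposition 4.3.** *For all $q>0$ and $\vartheta\in(0,1)$ there are alternatives satisfying (a.4), with smooth symmetric densities, for which $\kappa>0$.*

Against these alternatives the residual test is eventually more powerful than the test based on the true errors, provided $\liminf nr_n>0$. A larger prediction risk then gives a larger gain. Gains from estimated parameters are known for goodness-of-fit tests, see the discussion in Khmaladze and Koul (2009). There the estimation changes the null distribution, whereas here the null distributions are identical.

### 4.2 A lower bound for arbitrary tests

The factor $k$ in Corollary 4.2 is not caused by the choice of statistic or by the use of residuals. Let $\varphi$ and $\Phi$ be the standard normal density and cdf, and put
$$a_i=I\{i>m\}-\frac{n-m}{n}.$$
We test iid standard normal errors against the alternative that $\varepsilon_i$ has a density proportional to $\varphi\exp(a_ig_n/\sqrt n)$. Assume that this alternative satisfies (a.4) with $f=\varphi$, $g\ne0$ and $\int zg(z)\,d\Phi(z)=0$. Let $\pi_n^*$ be the power of the most powerful test of level $\bar\alpha\in(0,1)$ based on the true errors. Set
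$$z_0=\Phi^{-1}(1-\bar\alpha),\qquad \mu^2=\vartheta(1-\vartheta)\int g^2d\Phi,\qquad \mathcal D=\frac{\int (g')^2d\Phi}{\int g^2d\Phi}.$$

Let $\alpha=0$ and $EX=0$. Choose $b_1,b_2,\ldots\in\mathcal H$ such that the variables $\langle X,b_j\rangle$ are uncorrelated with variance one. Consider the prior $\beta=\sum_{j\le p}\theta_jb_j$ with independent $\theta_j\sim N(0,V_j)$, where $p$ and $V_j>0$ may depend on $n$. Its effective dimension is
$$\nu_n=\sum_{j\le p}\frac{nV_j}{1+nV_j}.$$

**Theorem 4.4.** *In this setting assume (a.2), $n^c\le p\le n^{1-c}$ and $\nu_n\ge cp$. Every test based on $(X_i,Y_i)_{i\le n}$ with prior-averaged size at most $\bar\alpha$ has prior-averaged power at most*
$$\pi_n^*-(1+o(1))\,\frac{\mu\,\varphi(\mu-z_0)}{2}\,\frac{\mathcal D\,\nu_n}{n}.$$

On the limiting power curve $\Phi(\mu-z_0)$ this is a loss of $\mathcal D\nu_n$ observations, and $\mathcal D=k$ for $g=\mathrm{He}_k$.

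**Remark 4.5.** Consider an ellipsoid $\sum_jj^{2s}\theta_j^2\le Q$. Let $r_n^*\asymp n^{-2s/(2s+1)}$ be Pinsker's minimax risk for it in the Gaussian sequence model with noise variance $1/n$. Pinsker's prior for the radius $(1-\delta)Q$ satisfies the conditions of Theorem 4.4. It has exponentially small mass outside the ellipsoid, and $\nu_n\sim(1-\delta)^{1/(2s+1)}nr_n^*$, see Chapter 3 of Tsybakov (2009). Now let $\delta\to0$. It follows that a test which keeps its level for all slopes loses at least $(1+o(1))\mathcal D\,nr_n^*$ observations at some slope in the ellipsoid.

## 5 Concluding remarks

The slope estimator enters the leading term of the power difference only through its prediction risk. When $\kappa<0$, tuning the estimator for prediction is therefore also the right tuning for the change point test.

Our deficiency converts an actual difference of powers into observations by means of the limiting power curve. We do not compare exact powers at two sample sizes, and we do not claim that the bound in Theorem 4.4 is attained. The proofs use that the covariates are iid, and serially dependent covariates would need a different argument.

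## A Proofs

Constants $C$ may change from line to line, and $n$ is large. We write $A\lesssim B$ if $|A|\le(\log n)^CB$. An event holds with high probability (whp) if its complement has probability $O(n^{-A})$ for every $A$. Without loss of generality $EX=0$ and $c\le1/4$.

A vector $w\in\mathbb R^n$ is identified with the step function $x\mapsto w_{\lceil nx\rceil}$ on $(0,1]$. Thus $\langle w,w'\rangle_2=n^{-1}\sum_jw_jw_j'$, with norm $\|\cdot\|_2$. We put $\mathrm{TV}(w)=\sum_k|w_{k+1}-w_k|$.

### A.1 Reduction to random permutations

For a permutation $\omega$ of $\{1,\dots,n\}$ and $a_i$ as in Section 4.2, define
$$H_\omega(t,x)=\frac1{\sqrt n}\sum_{j\le\lceil nx\rceil}\Big(I\{\omega(j)\le nt\}-\frac{\lfloor nt\rfloor}n\Big),\qquad Z(w)=\frac1{\sqrt n}\sum_{j=1}^nw_ja_{\omega(j)}.\tag{A.1}$$
Let $E^*$ denote the expectation for uniformly distributed $\omega$, and set
$$\phi(\omega)=I\{\|H_\omega\|_\infty>q_n\},\qquad \Pi(w)=\frac{E^*[\phi\, e^{Z(w)}]}{E^*[e^{Z(w)}]}.$$

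Let $\omega_0(j)$ be the time index of the $j$-th smallest error and $\hat\omega(j)$ that of the $j$-th smallest residual. Then $T_n^0=\|H_{\omega_0}\|_\infty$ and $T_n=\|H_{\hat\omega}\|_\infty$. Put
$$u_j=g_n(\varepsilon_{\omega_0(j)}),\qquad v_j=g_n(\varepsilon_{\hat\omega(j)}).$$

Condition on the pairs $(X_i,\varepsilon_i)$ and their marks, listed in increasing order of the errors. By (a.4), the conditional probabilities of $\omega_0$ are proportional to $e^{Z(u)}$. By (a.1), $\hat\omega=\omega_0\circ\varsigma$ for a permutation $\varsigma$ determined by the list. Since $v_j=u_{\varsigma(j)}$, the conditional probabilities of $\hat\omega$ are proportional to $e^{Z(v)}$. Hence
$$\mathbb P(T_n>q_n)-\mathbb P(T_n^0>q_n)=E[\Pi(v)-\Pi(u)].\tag{A.2}$$

We need some facts on uniform $\omega$. The variables $a_{\omega(j)}$ are centered, have range one and are negatively associated (Joag-Dev and Proschan, 1983). For $w$ of constant sign, Hoeffding's lemma thus gives $E^*e^{Z(w)}\le\exp(\|w\|_2^2/8)$. Splitting $w$ by sign and using the Cauchy–Schwarz inequality, we get for all $w$
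$$1\le E^*e^{Z(w)}\le\exp(\|w\|_2^2/4),\qquad E^*Z(w)^2\le\|w\|_2^2.\tag{A.3}$$

The process $H_\omega$ converges weakly to $G$. This is the result of Bickel and Wichura (1971) for uniform observations, evaluated at their order statistics. Gaussian measures are log-concave, so $x\mapsto\mathbb P(\|G\|_\infty\le x)$ is log-concave. It is positive on $(0,\infty)$ and hence continuous there. The same holds for $\Psi(G)$.

Let $\zeta(\gamma)=-\int_0^1\gamma(x)\,G(\vartheta,dx)$ for $\gamma\in L^2([0,1])$. Note that $Z(w)=-H_\omega(\vartheta,k/n)$ for $w_j=I\{j\le k\}$. By (A.3) and approximation with step functions, $w\to\gamma$ in $L^2$ implies $Z(w)\to\zeta(\gamma)$ in distribution. This holds jointly with $H_\omega\to G$ and for finitely many such sequences at once.

Finally, let $\gamma=g\circ F^{-1}$. The Cameron–Martin formula gives $\pi(g)=E[I\{\|G\|_\infty>q\}e^{\zeta(\gamma)}]/Ee^{\zeta(\gamma)}$, and so
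$$\dot\pi(g;h)=\frac{E\big[(I\{\|G\|_\infty>q\}-\pi(g))\,e^{\zeta(\gamma)}\,\zeta(h\circ F^{-1})\big]}{Ee^{\zeta(\gamma)}}.\tag{A.4}$$

### A.2 Two lemmas

The first lemma describes the partial sums of $v-u$. Put
$$s^2=\rho_n^2+n^{-1},\qquad W_n=(fg_n')\circ F^{-1}.$$
By (a.4), $W_n(0)=W_n(1)=0$ and $W_n'=(\mathcal Lg_n)\circ F^{-1}\to(\mathcal Lg)\circ F^{-1}$ in $L^2$. In particular $|W_n(x)-W_n(x')|\le C|x-x'|^{1/2}$.

**Lemma A.1.** *There are events $\Omega_n'$ that hold whp such that, uniformly on $\Omega_n\cap\Omega_n'$, we have $\|u-g\circ F^{-1}\|_2\to0$, $\mathrm{TV}(u)\lesssim1$ and*
$$\max_{k\le n}\Big|\frac1n\sum_{j\le k}(v_j-u_j)-\frac{\rho_n^2}2W_n(k/n)\Big|\le n^{-c/3}s^2.\tag{A.5}$$

*Proof.* Let $F_n$ be the empirical cdf of the errors. Whp
$$\max_i|\varepsilon_i|\le\log^2n,\quad \max_i\|X_i\|\le\log n,\quad \|F_n-F\|_\infty\le n^{-1/3},\quad \frac1n\sum_ju_j^4\le C.$$
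For the second bound, note that $\|X\|$ is sub-Gaussian by (a.2) and Jensen's inequality. The third follows from (a.4) and the Dvoretzky–Kiefer–Wolfowitz inequality on each segment, and the fourth from Rosenthal's inequality.

These bounds give $\mathrm{TV}(u)\lesssim1$. They also give $u\to g\circ F^{-1}$ locally uniformly on $(0,1)$, and hence in $L^2$. Let $\tilde g$ be a smooth truncation of $g_n$ that agrees with it on $[-\log^2n,\log^2n]$ and satisfies $\|\tilde g'\|_\infty+\|\tilde g''\|_\infty\lesssim1$ and $\|f(\tilde g'-g_n')\|_\infty\le1/n$.

*Step 1: bounds on a net.* Let $\eta=n^{-1/2-c/2}$ and $x=2n^{1/2-c}$. Fix $b\in\mathcal N_n$ with $\|b\|_X\le2n^{-c}$, and fix $y_0\in n^{-2}\mathbb Z\cap[-n,n]$. Put $s_0^2=\|b\|_X^2+1/n$, $t_0=s_0\log n$, $D_i^0=\langle X_i,b\rangle$ and
$$\chi_i^0=\big(I\{\varepsilon_i\le y_0+D_i^0\}-I\{\varepsilon_i\le y_0\}\big)I\{|D_i^0|\le t_0\}.$$
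Let $J$ be the set of indices $i$ with $|D_i^0|>t_0$ or $|\varepsilon_i-y_0|\le\eta$ or $|\varepsilon_i-y_0-D_i^0|\le\eta$. We claim that with probability at least $1-Ce^{-x}$,
$$|J|\le Cn\eta,\qquad \frac1n\sum_{i\in J}|D_i^0|\lesssim s_0\eta,\tag{A.6}$$
$$\Big|\frac1n\sum_i\chi_i^0\Big|\le Cs_0n^{-c/2},\qquad \frac1n\sum_i(\tilde g(\varepsilon_i)-\tilde g(y_0))\chi_i^0-\frac{\|b\|_X^2}2(f\tilde g')(y_0)\lesssim s_0^2n^{-c/2}.\tag{A.7}$$

The indices belong to $J$ independently, each with probability at most $C\eta$. So Bernstein's inequality gives the bound on $|J|$. By (a.2),
$$E\exp\big(s_0^{-1}|D_i^0|\,I\{|D_i^0|>t_0\}\big)\le1+1/n.$$
By Markov's inequality, the sum of those $|D_i^0|$ that exceed $t_0$ is at most $s_0x$ with probability at least $1-e^{1-x}$. This proves (A.6).

For (A.7), use $f_{jn}(z)=f(y_0)+O(|z-y_0|+n^{-1/2})$ and integrate over $z$ between $y_0$ and $y_0+D_i^0$. Since $D_i^0$ is centered, sub-Gaussian and independent of $\varepsilon_i$, we obtain
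$$E|\chi_i^0|\le Cs_0,\qquad |E\chi_i^0|\le Cs_0^2,\qquad E[(\tilde g(\varepsilon_i)-\tilde g(y_0))\chi_i^0]-\tfrac12\|b\|_X^2(f\tilde g')(y_0)\lesssim s_0^3.$$
By Bernstein's inequality, the first average in (A.7) deviates from its mean by at most $C(\sqrt{s_0x/n}+x/n)\le Cs_0n^{-c/2}$ with probability at least $1-2e^{-x}$. The summands of the second average are $\lesssim s_0|\chi_i^0|$, so its deviation is $\lesssim s_0^2n^{-c/2}$. This proves (A.7).

By a union bound, (A.6) and (A.7) hold whp for all $b$ and $y_0$ simultaneously. Let $\Omega_n'$ be the event that all bounds so far hold. The remaining steps are deterministic.

*Step 2: passage to the estimator.* Let $D_i=\langle X_i,\hat\beta-\beta\rangle$. The residuals are ordered like $\tilde\varepsilon_i=\varepsilon_i-D_i$. Let $R_i$ and $\hat R_i$ be the ranks of errors and residuals. Fix $k$, let $y=\tilde\varepsilon_{(k)}$ be the $k$-th order statistic, and put
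$$\chi_i=I\{\hat R_i\le k\}-I\{\varepsilon_i\le y\}.$$

Take $b\in\mathcal N_n$ nearest to $\hat\beta-\beta$. Then $|\rho_n-\|b\|_X|\le Cn^{-1/2-c}$, so $|\rho_n^2-\|b\|_X^2|\le Cs^2n^{-c}$ and $s_0/s\to1$. By (A.6) we have $|y|\le n$, and we take $y_0$ nearest to $y$. Then $|D_i-D_i^0|+|y-y_0|<\eta$, so $\chi_i=\chi_i^0$ for $i\notin J$. For every $i$, $\chi_i\ne0$ implies $|\varepsilon_i-y|\le|D_i|$, and $\chi_i^0\neq0$ implies $|\varepsilon_i-y_0|\le|D_i^0|$. As $\eta\le sn^{-c/2}$, (A.6) and (A.7) yield
$$\Big|\frac kn-F_n(y)\Big|=\Big|\frac1n\sum_i\chi_i\Big|\le Csn^{-c/2},\tag{A.8}$$
$$\frac1n\sum_i(\tilde g(\varepsilon_i)-\tilde g(y))\chi_i-\frac{\rho_n^2}2W_n(F(y))\lesssim s^2n^{-c/2}.\tag{A.9}$$
By (A.8), $|F(y)-k/n|\le Cn^{-c}$. So (A.9) also holds with $W_n(k/n)$ in place of $W_n(F(y))$.

*Step 3: passage to ranks.* Exactly $k$ indices have $\hat R_i\le k$, and exactly $k$ have $R_i\le k$. Therefore
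$$\frac1n\sum_{j\le k}(v_j-u_j)=\frac1n\sum_i(\tilde g(\varepsilon_i)-\tilde g(y))\chi_i+\frac1n\sum_i(\tilde g(\varepsilon_i)-\tilde g(y))\big(I\{\varepsilon_i\le y\}-I\{R_i\le k\}\big).$$
Only ranks $j$ between $k$ and $nF_n(y)$ contribute to the last sum. By (A.8) there are at most $Csn^{1-c/2}$ of them. For each of them $y$ lies between $\varepsilon_{(j)}$ and $\tilde\varepsilon_{(j)}$, so the summand is $\lesssim|\varepsilon_{(j)}-\tilde\varepsilon_{(j)}|$.

Split the vector $(D_i)$ into its parts outside and inside $J$. The first has entries $\lesssim s$. The second has absolute sum $\lesssim ns\eta$. Sorting is a contraction for both the maximum norm and the $\ell^1$ norm. Hence the last average is $\lesssim s\cdot sn^{-c/2}+s\eta\lesssim s^2n^{-c/2}$, and (A.5) follows. $\Box$

The second lemma will allow a summation by parts. Let $\omega^k$ be $\omega$ with its values at $k$ and $k+1$ exchanged. Let $A_k=\{\omega(k)\le m<\omega(k+1)\}$. For a function $\chi$ of $\omega$ put $\nabla_k\chi(\omega)=\chi(\omega)-\chi(\omega^k)$ and
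$$\psi_j[\chi]=\sqrt n\,E^*[\chi\,a_{\omega(j)}],\qquad \mathcal I(\chi)=\sqrt n\sum_{k<n}E^*\big[I_{A_k}|\nabla_k\chi|\big].$$
The map $\omega\mapsto\omega^k$ preserves the uniform distribution, so
$$E^*[\chi Z(w)]=\langle\psi[\chi],w\rangle_2,\qquad \psi_{k+1}[\chi]-\psi_k[\chi]=\sqrt n\,E^*[I_{A_k}\nabla_k\chi].\tag{A.10}$$
In particular $\mathrm{TV}(\psi[\chi])\le\mathcal I(\chi)$. The next proof adapts the classical bound on the total influence of a monotone Boolean function, see O'Donnell (2014, Chapter 2).

**Lemma A.2.** *We have $\mathcal I(\phi)\le5\log n$.*

*Proof.* Write $\phi=\max(\phi^+,\phi^-)$ with $\phi^\pm=I\{\sup(\pm H_\omega)>q_n\}$. Then $\mathcal I(\phi)\le\mathcal I(\phi^+)+\mathcal I(\phi^-)$. The difference $H_\omega-H_{\omega^k}$ vanishes unless $\lceil nx\rceil=k$, where it equals
$$n^{-1/2}\big(I\{\omega(k)\le nt\}-I\{\omega(k+1)\le nt\}\big).$$
This is nonnegative on $A_k$. By (A.10), the vector $\psi[\phi^+]$ is therefore nondecreasing, and $\mathcal I(\phi^+)$ is the sum of its increments.

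By (A.3) and (A.10), $\|\psi[\phi^+]\|_2\le1$. Let $K=\lceil n/\log^2n\rceil$. Monotonicity gives $\psi_K[\phi^+]\ge-\sqrt{n/K}$ and $\psi_{n-K+1}[\phi^+]\le\sqrt{n/K}$. So the increments with $K\le k\le n-K$ add up to at most $2\log n$.

For the remaining $k$, note that $\nabla_k\phi^+>0$ forces $\sup_tH_\omega(t,k/n)>q_n$. By Hoeffding's (1963) inequality for sampling without replacement, this has probability at most
$$n\exp\big(-2q_n^2n/\min(k,n-k)\big)\le n\exp(-2q_n^2\log^2n).$$
These increments add up to $o(1)$. The same argument with reversed signs applies to $\phi^-$. $\Box$

### A.3 Proof of Theorem 2.2 and Remark 2.3

Choose for each $n$ an arbitrary outcome in $\Omega_n\cap\Omega_n'$, so that $u$, $v$ and $\rho_n$ are deterministic. We show that
$$\Pi(v)-\Pi(u)=\kappa\rho_n^2+o(s^2).\tag{A.11}$$
As the outcomes are arbitrary, (A.11) then holds uniformly on $\Omega_n\cap\Omega_n'$. Taking expectations and using (A.2) and (a.3) gives the theorem.

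*Step 1: Taylor expansion.* Let $\Delta=v-u$ and $\ell_j=n\{W_n(j/n)-W_n((j-1)/n)\}$. Then $\ell\to(\mathcal Lg)\circ F^{-1}$ in $L^2$. Both $\Delta$ and $\ell$ have sum zero. Summation by parts and (A.5) give, for every vector $w$,
$$\big|\langle w,\Delta\rangle_2-\tfrac12\rho_n^2\langle w,\ell\rangle_2\big|\le n^{-c/3}s^2\,\mathrm{TV}(w).\tag{A.12}$$
Since $v$ is a rearrangement of $u$, we have $\|\Delta\|_2^2=-2\langle u,\Delta\rangle_2$. This is $O(s^2)$ by (A.12). For the same reason $E^*e^{Z(v)}=E^*e^{Z(u)}$.

Put $L=e^{Z(u)}/E^*e^{Z(u)}$ and $h_n=(\phi-\Pi(u))L$. Then $E^*h_n=0$, and every moment of $L$ is bounded by (A.3). Use $|e^z-1-z-z^2/2|\le|z|^3e^{|z|}$, Hölder's inequality and (A.3) to get
$$\Pi(v)-\Pi(u)=E^*[h_ne^{Z(\Delta)}]=E^*[h_nZ(\Delta)]+\tfrac12E^*[h_nZ(\Delta)^2]+O(s^3).$$

*Step 2: the linear term.* We have $|\nabla_kh_n|\le L|\nabla_k\phi|+|\nabla_kL|$. From $|e^x-e^y|\le\frac12(e^x+e^y)|x-y|$ we get $E^*|\nabla_kL|\le|u_{k+1}-u_k|/\sqrt n$. Hence, by Lemmas A.1 and A.2,
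$$\mathrm{TV}(\psi[h_n])\le\mathrm{TV}(u)+n^{c/4}\,\mathcal I(\phi)+n^{3/2}E^*\big[L\,I\{L>n^{c/4}\}\big]=o(n^{c/3}).$$
Now (A.10) and (A.12) with $w=\psi[h_n]$ give
$$E^*[h_nZ(\Delta)]=\tfrac12\rho_n^2\,E^*[h_nZ(\ell)]+o(s^2).$$
By the joint convergence of $(H_\omega,Z(u),Z(\ell))$, uniform integrability and (A.4), we have $E^*[h_nZ(\ell)]\to\dot\pi(g;\mathcal Lg)=2\kappa$.

*Step 3: the quadratic term.* Let $e=\Delta/s$. Then $\|e\|_2=O(1)$, and $\max_k|n^{-1}\sum_{j\le k}e_j|=O(s)\to0$ by (A.5). It remains to show that $E^*[h_nZ(e)^2]\to0$.

Fix $N$ and cut $\{1,\dots,n\}$ into blocks $B$ with endpoints $\lceil ni/N\rceil$, $i\le N$. Let $\mathcal G_N$ be the $\sigma$-field generated by the sets $\omega(B)$. Given $\mathcal G_N$, the values of $\omega$ are permuted uniformly and independently within the blocks. Let $\bar a_B$ and $S_B^2$ be the sample mean and the unbiased sample variance of $(a_{\omega(j)})_{j\in B}$. Let $\bar e_B$ be the mean of $e$ on $B$. Then
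$$E^*[Z(e)\mid\mathcal G_N]=\sum_B\sqrt n\,\bar a_B\,\frac1n\sum_{j\in B}e_j,\qquad \operatorname{Var}^*(Z(e)\mid\mathcal G_N)=\sum_BS_B^2\,\frac1n\sum_{j\in B}(e_j-\bar e_B)^2.$$
Here $\sqrt n\,\bar a_B$ is bounded in probability, and $S_B^2\to\vartheta(1-\vartheta)$ in probability. Thus $E^*[Z(e)^2\mid\mathcal G_N]$ differs from a bounded deterministic sequence by a term that tends to zero in probability. By (A.3) this term also tends to zero in mean square. Since $E^*h_n=0$,
$$\limsup_n\big|E^*[h_nZ(e)^2]\big|\le C\limsup_n\Big(E^*\big(h_n-E^*[h_n\mid\mathcal G_N]\big)^2\Big)^{1/2},$$
with $C$ independent of $N$.

To bound the right-hand side, replace $H_\omega(t,x)$ in $\phi$ by $H_\omega(t,\lceil Nx\rceil/N)$, and replace $u$ in $L$ by its block averages. This turns $h_n$ into a $\mathcal G_N$-measurable variable. The mean square error of the replacement vanishes as first $n\to\infty$ and then $N\to\infty$. Indeed, $G$ has continuous paths, $\mathbb P(\|G\|_\infty=q)=0$, $u$ converges in $L^2$, and (A.3) gives uniform integrability. This proves (A.11) and the theorem.

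*Remark 2.3.* The test function is now $\phi=\min\{1,(\Psi(H_\omega)-q_n)_+\log n\}$, and only Lemma A.2 needs a new proof. Regard $H_\omega$ as a finite array. By the Hahn–Banach theorem there is a linear functional, dominated by $\Psi$, that equals $\Psi$ at $H_\omega$. Its coefficients have absolute sum at most one. The arrays $H_\omega-H_{\omega^k}$ have disjoint supports and entries bounded by $n^{-1/2}$. Hence
$$\sum_k\big(\Psi(H_\omega)-\Psi(H_{\omega^k})\big)_+\le n^{-1/2}.$$
Since $E^*|\nabla_k\phi|=2E^*(\nabla_k\phi)_+$, we obtain $\mathcal I(\phi)\le2\log n$. $\Box$

### A.4 Proof for Example 3.1

Let $\xi=n^{-1}\sum_i(\varepsilon_i-\bar\varepsilon_n)X_i$, and let $\|b\|_n^2$ be the empirical variance of the $\langle X_i,b\rangle$. All moments of $\sqrt n\|\xi\|$ are bounded. Comparing the criterion at $\hat\beta$ and at $\beta$ gives
$$\|\hat\beta-\beta\|_n^2+\lambda_n\|\hat\beta\|_W^2\le2\|\xi\|\,\|\hat\beta-\beta\|_W+\lambda_n\|\beta\|_W^2.$$
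Hence $\|\hat\beta-\beta\|_W\le C(1+\|\xi\|/\lambda_n)$ and $\|\hat\beta-\beta\|_n^2\le C(\lambda_n+\|\xi\|^2/\lambda_n)$. Whp these bounds are at most $n^{1/2-\delta/2}$ and $Cn^{-\delta/2}$, respectively.

A Sobolev ball of radius $R$ has an $\epsilon$-net in $L^2$ of log-cardinality at most $C(R/\epsilon)^{1/2}$. This provides $\mathcal N_n$ for $c=\delta/8$. By (a.2) and Bernstein's inequality, each $b\in\mathcal N_n$ satisfies $\|b\|_X\le2\|b\|_n$ with probability at least $1-Ce^{-n/C}$. After a union bound we get $\rho_n\le Cn^{-\delta/4}$ whp, so $\Omega_n$ holds whp. Finally $E\rho_n^4$ grows at most polynomially, and (a.3) follows from the Cauchy–Schwarz inequality. $\Box$

### A.5 Proof of Lemma 4.1 and Proposition 4.3

The function $\theta\mapsto1-\pi(\theta g)$ is even and log-concave, and it tends to zero as $\theta\to\infty$. By the Cameron–Martin formula it is positive and analytic. If its derivative vanished at $1$, it would be constant on $[-1,1]$ and hence everywhere. This contradiction proves the lemma.

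For the proposition we write the arguments of $\dot\pi$ as functions on $[0,1]$, by composing with $F^{-1}$. In this scale $\dot\pi$ does not depend on $F$. Let $\mathcal E\subset L^2([0,1])$ be the space of functions with mean zero that are symmetric about $1/2$. Suppose that $\kappa\le0$ for all alternatives of the stated kind.

Let $\gamma\in\mathcal E$ be smooth and constant near the endpoints. Let $w\ge0$ be smooth, symmetric and compactly supported in $(0,1)$. Put $w_0=(\varphi\circ\Phi^{-1})^2$, and for $N>0$ define $F$ by
$$F^{-1}(x)=\int_{1/2}^x(w_0+Nw)^{-1/2}.$$
Its density $f$ is smooth, positive and symmetric, with shifted normal tails. So (a.4) holds with $f_{1n}=f$ and $g_n=g=\gamma\circ F$. Here $(\mathcal Lg)\circ F^{-1}=((w_0+Nw)\gamma')'$, and letting $N\to\infty$ gives $\dot\pi(\gamma;(w\gamma')')\le0$. Now replace $\gamma$ by $\theta\gamma$, divide by $\theta^2$ and let $\theta\to0$. By (A.4) and the symmetry of $G$,
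$$\langle\mathcal T\gamma,(w\gamma')'\rangle_2\le0,\tag{A.13}$$
where the bounded self-adjoint operator $\mathcal T$ on $\mathcal E$ is defined by
$$\langle\mathcal T\gamma,\tilde\gamma\rangle_2=\operatorname{Cov}\big(I\{\|G\|_\infty>q\},\,\zeta(\gamma)\zeta(\tilde\gamma)\big).$$

For $x\in(0,\frac12)$ let $e_x=I_{[0,x]\cup[1-x,1]}-2x$. Take $w$ vanishing near $x$ and near $1/2$. Choose $\gamma_0$ and $\gamma_1$ as above, with $\gamma_0'=0$ and $\gamma_1'=1$ on the part of the support of $w$ in $(0,\frac12)$. Apply (A.13) to $\gamma_0+\eta\gamma_1$ for small $\eta$ of both signs. This gives $\int_0^{1/2}(\mathcal T\gamma_0)w'=0$, and we may let $\gamma_0\to e_x$ in $L^2$. Thus $\mathcal Te_x$ is constant on $(0,x)$ and on $(x,\frac12)$, which means that it is a multiple of $e_x$.

No two of the $e_x$ are orthogonal, so they share one eigenvalue $\lambda$. They span a dense subspace of $\mathcal E$, so $\mathcal T$ is $\lambda$ times the identity. For an orthonormal sequence $(\gamma_j)$ the variables $\zeta(\gamma_j)^2$ are iid. Bessel's inequality gives $\langle\mathcal T\gamma_j,\gamma_j\rangle_2\to0$, and so $\lambda=0$.

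On the other hand, $\mathbb P(\|G\|_\infty\le q\mid\zeta(e_x)=z)$ is nonincreasing in $|z|$ by Anderson's inequality. It vanishes for $|z|>2q$ and is not almost everywhere zero. Hence $\langle\mathcal Te_x,e_x\rangle_2>0$, a contradiction. $\Box$

### A.6 Proof of Theorem 4.4

All probabilities refer to the null hypothesis, with $\beta$ drawn from the prior.

*Step 1: the Neyman–Pearson bound.* The likelihood ratio of the alternative is $L=e^{\Lambda-c_n}$, where
$$\Lambda=\frac1{\sqrt n}\sum_ia_ig_n(\varepsilon_i),\qquad c_n=\sum_i\log\int e^{a_ig_n/\sqrt n}d\Phi.$$
Since $\sum_ia_i=0$, the variable $\Lambda$ is asymptotically $N(0,\mu^2)$. A Taylor expansion and dominated convergence under (a.4) give $c_n\to\mu^2/2$. The most powerful test rejects when $\Lambda$ exceeds some $x_n\to\mu z_0$. Put $K_n=e^{x_n-c_n}$. For a test $\phi$ as in the theorem, the Neyman–Pearson argument gives
$$\pi_n^*-E[\phi L]\ge E\big[(1-\phi)(L-K_n)_++\phi\,(K_n-L)_+\big].\tag{A.14}$$

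*Step 2: the distribution of $\Lambda$ given the data.* Let $\Xi=(\langle X_i,b_j\rangle)_{i\le n,\,j\le p}$ and
$$S=\Xi\big(\Xi^\top\Xi+\operatorname{diag}(V_j^{-1})\big)^{-1}\Xi^\top,\qquad \hat\varepsilon=Y-SY.$$
Given the data, $D=\varepsilon-\hat\varepsilon$ is $N(0,S)$. The rows of $\Xi$ are independent, isotropic and sub-Gaussian. So $\Xi^\top\Xi/n$ is within $C\sqrt{p/n}$ of the identity in operator norm with probability at least $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.6.1). Their squared lengths are whp $\lesssim p$. Consequently, whp,
$$\operatorname{tr}S=(1+o(1))\nu_n,\qquad \max_iS_{ii}\lesssim p/n,\qquad \max_iD_i^2\lesssim p/n,\qquad\max_i|\varepsilon_i|\le\log n.$$

By (A.3) and Minkowski's inequality, for vectors $y_1,\dots,y_n$ in a Euclidean space and uniform $\omega$ we have whp
$$\Big|\sum_ia_{\omega(i)}y_i\Big|^2\lesssim\sum_i|y_i|^2.\tag{A.15}$$
Given $\beta$ and the unordered sample, the order of the observations is uniform, and $S$, $\hat\varepsilon$ and $D$ are permuted along with them. So (A.15) applies to sums weighted by the $a_i$.

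Let $\hat\Lambda=n^{-1/2}\sum_ia_ig_n(\hat\varepsilon_i)$ and $w_i=a_ig_n'(\hat\varepsilon_i)$. Applying (A.15) to the Taylor remainders gives
$$\Lambda=\hat\Lambda+n^{-1/2}w^\top D+R,\qquad R\lesssim p/n\ \text{ whp}.$$
Given the data, the middle term is centered normal with variance $\hat\tau^2=w^\top Sw/n$. Let $\tau_n^2=\mu^2\mathcal D\nu_n/n$, which is of order $p/n$. Then $R=o(\tau_n)$ whp. We claim that also whp
$$\hat\tau^2\ge(1-o(1))\tau_n^2.\tag{A.16}$$

Write $w=w^0+w^1$ with $w_i^0=a_ig_n'(\varepsilon_i)$. Applying (A.15) to multiples of the columns of $S^{1/2}$ gives $|S^{1/2}w^1|^2\lesssim p^2/n$, so this term is $o(p)$.

Next let $\bar w=Ew^0$ and $\tilde w=w^0-\bar w$. The coordinates of $\tilde w$ are centered, independent of each other and of $S$, and have bounded moments. Conditionally on $S$, Whittle's (1960) inequalities give for every $l\ge2$
$$E|\tilde w^\top S\tilde w-E\tilde w^\top S\tilde w|^l\le C_l(\operatorname{tr}S^2)^{l/2},\qquad E|\bar w^\top S\tilde w|^l\le C_l|S\bar w|^l.$$
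Here $\operatorname{tr}S^2\le p$ and $|S\bar w|^2\le\bar w^\top S\bar w$. As $p\ge n^c$, whp the first deviation is at most $p^{2/3}$, and $2\bar w^\top S\tilde w+\bar w^\top S\bar w\ge-p^{2/3}$. Hence
$$|S^{1/2}w^0|^2\ge\operatorname{Var}(g_n'(\varepsilon_1))\sum_ia_i^2S_{ii}-2p^{2/3}.$$
The variance tends to $\int(g')^2d\Phi$, because $\int g'\,d\Phi=\int zg\,d\Phi=0$. Moreover $a_i^2=m(n-m)/n^2+(2m/n-1)a_i$, so (A.15) gives $\sum_ia_i^2S_{ii}=(1+o(1))\vartheta(1-\vartheta)\nu_n$ whp. This proves (A.16).

*Step 3: evaluation of the bound.* Let $M=(\hat\Lambda-x_n)/\tau_n$ and $U=(\Lambda-x_n)/\tau_n$, and fix $N$. Since $L=K_ne^{\tau_nU}$, the right-hand side of (A.14) is at least
$$(1-o(1))K_n\tau_n\,E\big[(1-\phi)(U_+\wedge N)+\phi\,(U_-\wedge N)\big].$$
Condition on the data, which determine $\phi$, $M$ and $\hat\tau$. By Step 2, the expectation is at least
$$(1-o(1))\,E\big[J_N(M)I\{|M|\le N\}\big]-O(n^{-1}),\qquad J_N(x)=\int\big((z-|x|)_+\wedge N\big)\,d\Phi(z).$$

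Given the unordered data, $\sqrt n\,\hat\Lambda$ is the centered sum of a sample of size $n-m$ drawn without replacement from the numbers $y_i=g_n(\hat\varepsilon_i)$. By Höglund (1978), its cdf is uniformly within
$$C_\vartheta\sum_i|y_i-\bar y|^3\Big/\Big(\sum_i(y_i-\bar y)^2\Big)^{3/2}$$
of the corresponding normal cdf. With probability tending to one, this bound is $\lesssim n^{-1/2}$ and hence $o(\tau_n)$, and the conditional variance of $\hat\Lambda$ is $\mu^2+o(1)$. Therefore, for every bounded interval $A$ of length $|A|$,
$$\liminf_n\tau_n^{-1}\,\mathbb P(M\in A)\ge|A|\,\varphi(z_0)/\mu.$$
Since $K_n\varphi(z_0)\to\varphi(\mu-z_0)$, we obtain
$$\liminf_n\frac{\pi_n^*-E[\phi L]}{\tau_n^2}\ge\frac{\varphi(\mu-z_0)}{\mu}\int_{-N}^NJ_N(x)\,dx.$$
As $N\to\infty$ the integral tends to $\int z_+^2\,d\Phi(z)=1/2$. Inserting $\tau_n^2=\mu^2\mathcal D\nu_n/n$ gives the assertion. $\Box$
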